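# Risk Estimation for Centered Kernel Classifiers from a Fraction of the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the prediction risk of a kernel machine trained on $N$ labeled points can be estimated from far fewer labels. For centered kernel ridge regression, roughly $\sqrt N$ labels suffice once the inputs are known. We prove that no saving beyond a constant factor is possible for kernel logistic regression or the support vector machine. For a large class of inner-product kernels and every regularization parameter, a sufficiently small fixed fraction of the labels cannot distinguish a test error below 1% from one above 49%. This holds even with noiseless labels and a known input distribution. We then turn to the large dimensional regime, in which the feature covariance has norm $O(1/N)$. There we construct a consistent estimator of the prediction risk of logistic regression from any fixed fraction of the labels. We also show that this fraction cannot decrease as fast as the inverse of any iterated logarithm of $N$.

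## I. Introduction

Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri [1] formulate kernel learning with an offset for a general loss. They analyze the squared loss, which gives centered kernel ridge regression (CKRR). For large dimensional Gaussian data they obtain consistent estimators of the prediction risk and use them to select the kernel and the regularization parameter. For isotropic data, their estimator uses the labels through only two quadratic statistics, whose population values can be estimated on a much smaller sample. This suggests that a kernel machine might be evaluated, and its kernel chosen, before most of its labels have been collected.

Estimators based on the whole training set are available for more general kernels [2], [3] and for other losses [4]. Estimation from much smaller samples was developed for linear regression by Dicker [5] and by Kong and Valiant [6]. The latter is the closest work to ours. It also treats a logistic model with Gaussian inputs, and leaves general losses as an open direction. The instability of extrapolating a population ridge curve is quantified in [7]. For arbitrary distributions, the unseen species problem allows a saving of order $\log N$ [8], [9], and the lower bounds for testing halfspaces in [10] lose the same factor. One might therefore expect a logarithmic saving for kernel classifiers.

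We show that this expectation fails.

1. For arbitrary data, a constant fraction of the labels is needed even to tell a nearly perfect classifier from a useless one (Theorem 1).
2. Under the covariance scaling of [1], but without Gaussianity or a model for the labels, $o(N)$ labels suffice (Theorem 2).
3. Under the same scaling, $N/\log\log\cdots\log N$ labels do not suffice, however many logarithms are taken (Theorem 3).

The first proof combines polynomial secret sharing [11], code concatenation [12] and the local constraints of linear programming decoding [13]. The second starts from Taylor expansion around a preliminary estimate [14]. The third uses small-range distributions [16], the polynomial method for collision problems [15] and the Maiorana–McFarland construction [17].

Section II describes the problem, Section III states the results and Section IV concludes. The proofs of the theorems are in the appendices.

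*Notations:* $\|\cdot\|$ is the Hilbert or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $u_-=\max(-u,0)$ and $[r]=\{1,\dots,r\}$. The $d$-fold iterates of $\exp$ and $\log$ are $\exp^{(d)}$ and $\log^{(d)}$. Total variation distance is abbreviated TV.

## II. Background on centered kernel machines

Let $(x_i,y_i)_{i\le 2N}$ be i.i.d. with law $\mathcal D$, where $y_i\in\{\pm1\}$. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ satisfy $k(x,x)\le1$. For fixed $\lambda>0$, the classifier $\hat f$ minimizes
$$
L(f)=\sum_{i=1}^N\ell\big(y_if(x_i)\big)+\frac\lambda2\|\alpha\|^2,\qquad f=\alpha_0+\langle\alpha,\phi\rangle. \tag{1}
$$
Here $\ell$ is the logistic loss $\log(1+e^{-u})$ or the hinge loss $\max(1-u,0)$. Both are convex, nonincreasing and 1-Lipschitz, with $u_-\le\ell(u)\le1+u_-$. Any minimizer may be used. If all training labels agree, we set $\hat f=0$.

For a fresh pair $(x,y)\sim\mathcal D$, define
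$$
\mathcal P_{\rm test}=\mathbb P_{x,y}\big(y\hat f(x)\le0\big),\qquad 
\mathcal R_{\rm test}=\mathbb E_{x,y}\,\psi\big(y\hat f(x)\big)^2,\qquad \psi(u)=\frac1{1+e^u}.
$$
For the logistic loss, $\psi=-\ell'$, and $\mathcal R_{\rm test}$ is the mean squared error of the predicted probability.

A **$t$-pilot** consists of all $2N$ inputs, with each label revealed independently with probability $1/t$. The goal is to estimate from it the risk of the classifier trained with all $N$ labels.

### A. The squared loss

For comparison, we record the classical quadratic estimator (see [5], [6]). The error of CKRR on the last $N$ points is $y^TBy/N$, where $B\succeq0$ depends only on the inputs. If $\xi_i$ indicates that $y_i$ is revealed, then
$$
\frac1N\Big(\operatorname{tr}B+t^2\sum_{i\ne j}B_{ij}\xi_i\xi_jy_iy_j\Big)
$$
is unbiased for this error. Its conditional variance is at most $12t^2\|B\|^2/N$.

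Moreover, $\|B\|=O(\log N)$ with probability tending to one, for every $\mathcal D$. Indeed, put $\lambda'=200\log N$. In the norm $(\sum_{i\le2N}f(x_i)^2+\lambda'\|\alpha\|^2)^{1/2}$, each evaluation functional has squared norm at most $1/(2N)+4/\lambda'$. Swap the points $i$ and $N+i$ at random, and apply the matrix Rademacher bound $\mathbb P(\lambda_{\max}(\sum\varepsilon_iX_i)\ge u)\le 2N e^{-u^2/(2\|\sum X_i^2\|)}$ [18] with $u=1/2$. With probability tending to one, every $f$ then satisfies
$$
\sum_{i>N}f(x_i)^2\le3\sum_{i\le N}f(x_i)^2+\lambda'\|\alpha\|^2 .
$$
This gives $\|B\|\le4+\lambda'/\lambda$. Hence any $t=o(\sqrt N/\log N)$ is admissible for CKRR.

## III. Main results

### A. Technical assumptions

**Assumption 1 (Kernel function).** The inputs satisfy $x\in\mathbb R^p$ and $\|x\|^2\le p$. The kernel is $k(x,x')=g(x^Tx'/p)$, where $g(s)=\sum_{j\ge0}g_js^j$, $g_j\ge0$, $g_1>0$ and $g(1)\le1$.

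After normalization, this covers the linear, inhomogeneous polynomial and exponential kernels.

**Assumption 2 (Covariance scaling).** We have $N\|\operatorname{Cov}\phi(x)\|\le\Lambda$, and each label has probability at least $1/\Lambda$.

For the linear kernel the first condition reads $(N/p)\|\Sigma\|\le\Lambda$, as in [1]. Theorem 1 uses only Assumption 1. Theorems 2 and 3 use only Assumption 2.

### B. A constant fraction of the labels is necessary

**Theorem 1 (No sublinear risk estimation).** *Let $\ell$ be the logistic or hinge loss, let $g$ satisfy Assumption 1, and let $\lambda,\epsilon>0$. There exist $t$ and $N_0$ such that, for every $N\ge N_0$ and $p=N$, there are two priors $\Pi_0,\Pi_1$ on data distributions with the following properties.*

1. *All distributions in their supports have the same input law. In each, the label is a function of the input.*
2. *We have $\mathbb E\mathcal P_{\rm test}\le\epsilon$ on the support of $\Pi_0$, and $\mathbb E\mathcal P_{\rm test}\ge\frac12-\epsilon$ on the support of $\Pi_1$. For the logistic loss, also $\mathbb E\mathcal R_{\rm test}\le\epsilon$ and $\mathbb E\mathcal R_{\rm test}\ge\frac14-\epsilon$, respectively.*
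3. *The laws of the $t$-pilot under the two priors are within TV distance $N_0/N$.*

**Remark 1.** The theorem applies to all estimators, regardless of computational cost. In particular, no method of extrapolating learning curves can be valid for all distributions beyond a constant multiple of the observed sample size. The order $N$ is optimal, since for $t=1$ the hold-out error is consistent.

### C. A consistent estimator of the prediction risk

For the logistic loss, let
$$
\mathcal E(N,t)=\inf_{\widehat{\mathcal R}}\ \sup_{k,\mathcal D}\ \mathbb E\big|\widehat{\mathcal R}-\mathcal R_{\rm test}\big|.
$$
The supremum is over kernels and distributions satisfying Assumption 2. The estimator is given the kernel and the $t$-pilot.

**Theorem 2 (Any fixed fraction suffices).** *For all fixed $\lambda,\Lambda,t$, we have $\mathcal E(N,t)\to0$ as $N\to\infty$.*

**Theorem 3 (A tower-type lower bound).** *For each $\lambda$ there is a constant $C$ such that, whenever $\Lambda\ge C$, $d\ge1$ is an integer and*
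$$
C^d\le t\le N\le\exp^{(d)}(t),
$$
*we have $\mathcal E(N,t)\ge C^{-d}$. The bound holds already for the linear kernel with $p=N$ and a known input law.*

**Remark 2.** By a diagonal argument, Theorem 2 gives consistency for some sequence $t_N\to\infty$. Theorem 3 excludes every sequence with $t_N\ge\log^{(d)}N$ for a fixed $d$. It also shows that, at $t=1/\epsilon$, the sample size beyond which the error stays below $\epsilon$ is at least a tower of exponentials of height proportional to $\log(1/\epsilon)$.

### D. Parameters optimization

The obstruction also affects the choice of a kernel.

**Corollary 1.** *In the setting of Theorem 1, write inputs as $x=(x^{(0)},x^{(1)})$ and consider the kernels $k_b(x,x')=g(x^{(b)T}x'^{(b)}/p)$, $b=0,1$. For every rule that chooses between them from a $t$-pilot, there is a distribution on which one kernel has expected test error at most $\epsilon$ and the other at least $\frac12-\epsilon$, and on which the rule chooses the worse kernel with probability at least $\frac12-N_0/N$.*

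## IV. Concluding Remarks

Risk estimation from a small fraction of the labels does not carry over from the squared loss to the standard classification losses. In general it is impossible. Under bounded covariance it is possible for logistic regression, but the saving is smaller than every iterated logarithm.

These are worst-case results for randomly revealed labels, and the constants are too large for numerical illustration. They do not address actively chosen labels, and Theorem 1 says nothing about small ratios such as $t=2$. We have not proved a tower-type upper bound matching Theorem 3 quantitatively.

## Appendix A: Proof of Theorem 1

We begin with two facts that are also used in Appendix C. Let $J(f)=\mathbb E\ell(yf(x))+\frac{\lambda}{2N}\|\alpha\|^2$.

**Lemma 1.** *Suppose each label has probability at least $1/3$, and $\sqrt{N/\lambda}\,\|\phi(x)\|\le\rho$ with $\rho\ge1$. There is an event $E$ of probability at least $1-2e^{-cN}$ such that $\mathbb E[(J(\hat f)-\inf J)1_E]\le C\rho/\sqrt N$.*

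*Proof.* Let $E$ be the event that each label occurs at least $N/4$ times. On $E$, comparison with $f=0$ shows that the empirical and population minimizers satisfy $\lambda\|\alpha\|^2\le2N$ and $|\alpha_0|\le\sqrt2\rho+4$. On this set, symmetrization and contraction [19, Ch. 11] give $\mathbb E\sup|L/N-J|\le C\rho/\sqrt N$. ∎

**Lemma 2.** *Suppose all distributions under two priors have the same input law, and $t\ge2$. The TV distance between their $t$-pilots is at most that between labeled samples of size $\operatorname{Poisson}(4N/t)$.*

*Proof.* This Poisson variable dominates $\operatorname{Binomial}(2N,1/t)$, and the unlabeled inputs can be simulated. ∎

Fix a small $\eta>0$. Choose $R$ with $\ell(R)\le\eta$, and put $\kappa=\eta/(2R^2)$. We will next choose a large power of two $r_0$, then a small $\vartheta>0$, and finally $t$.

**The hidden symbols.** Let $r_{j+1}=r_j^2$. Consider a forest with leaves at level $0$ and roots at level $K$. A node at level $j+1$ has $r_j^{24}$ children. Each child is assigned an evaluation point in the field $\mathbb F_{r_j}$, with all points used equally often.

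Each tree has $(r_K/r_0)^{24}$ leaves. Take $K$ maximal so that this is at most $\vartheta N$, and take as many trees as fit within $\vartheta N$ leaves. There are then fewer than $r_K^{24}$ roots. The number $M$ of leaves and the number $n_j$ of nodes at level $j$ satisfy
$$
\vartheta N/2\le M\le\min(\vartheta N,r_K^{48}),\qquad n_j=M(r_0/r_j)^{24}.
$$

A *state* of a leaf is an element of $\mathbb F_{r_0}$, which is also its *symbol*. A state of a node at level $j+1$ is a polynomial $P$ of degree at most three over $\mathbb F_{r_j}$. Its symbol $s(P)$ is the pair of coefficients of degrees two and three, identified with an element of $\mathbb F_{r_{j+1}}$. We write $P(u)$ for its value at the evaluation point of the child $u$.

Under $\Pi_b$, every root receives the symbol $b\in\{0,1\}$. Going down the forest, each node draws its true state $P$ uniformly among the states with its symbol, and passes the symbol $P(u)$ to each child $u$. Let $s_u$ denote the true symbol of $u$.

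**The inputs.** Introduce a real variable $z_{u,P}$ for each node and state, and one more variable $z_*$. Let $a$ be the coordinatewise rescaling of $z$ for which
$$
\|a\|^2=\kappa\Big(z_*^2+\sum_{j=0}^K\frac{2^{-j}}{n_j}\sum_{u\text{ at level }j}\|z_u\|^2\Big). \tag{2}
$$
To a node $u$ with parent $u'$, attach the following linear forms, called *constraints*:
$$
z_{u,P}\quad\text{for each state }P,\qquad\quad
\sum_{P:\,P(u)=s}z_{u',P}-\sum_{P:\,s(P)=s}z_{u,P}\quad\text{for each symbol }s. \tag{3}
$$
For a root, the first sum is replaced by $z_*1\{s=0\}$. A node at level $j$ has at most $2r_j^2$ constraints, each involving at most $2r_j^4$ variables.

Every linear form in $z$ equals $\langle a,v\rangle$ for a unique vector $v$, so we can specify atoms $v$ by their forms. Let $H$ consist of $r_0$ nonconstant columns of the Sylvester–Hadamard matrix of order $2r_0$, indexed by $\mathbb F_{r_0}$. The distribution has the following atoms.

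| Atom | Form | Label | Probability |
|---|---|---|---|
| Leaf $u$, row $i$ | $\sum_sH_{is}z_{u,s}$ | $H_{i,s_u}$ | $(1-\eta)/(2r_0M)$ |
| Constraint $c$ at level $j$ | $4r_j^3c(z)$ | $+1$ | $1/(n_jr_j^3)$ |
| Null | $0$ | $+1$ | the remainder |

The constraints have total probability at most $4/r_0\le\eta$. The input is $x=\sqrt{p\lambda/(g_1N)}\,v$. The input law does not depend on the symbols. A leaf form is never a multiple of a constraint, and its label is one of its coefficients. This proves property 1.

**Reduction to a linear population problem.** In this step $C$ may depend on $\eta,r_0,\lambda,g$, but not on $\vartheta$ or $N$. Let $\Sigma_j$ be the contribution of the level-$j$ constraints to $\mathbb Evv^T$. By Cauchy–Schwarz, (2) and $2^j\le r_j$,
$$
a^T\Sigma_ja\le16r_j^3\cdot2r_j^2\cdot2r_j^4\cdot 2r_j\|a\|^2/\kappa .
$$
Thus $\|\Sigma_j\|\le Cr_j^{10}$, and each of these atoms has $\|v\|^2\le n_jr_j^3\|\Sigma_j\|\le CM$. The rank of $\Sigma_j$ is at most $2r_j^2n_j$, so $\|\Sigma_j\|_F\le C\sqrt M/r_j$. The leaf atoms contribute a matrix of norm at most $1/\kappa$ and rank at most $r_0M$. Therefore
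$$
\max\|v\|^2\le CM,\qquad\|\mathbb Evv^T\|_F\le C\sqrt M .
$$
There are at most $CM$ variables. For small $\vartheta$, we can thus pad the dimension to $p=N$, and $\|x\|^2\le p$.

The offset absorbs the constant feature $\sqrt{g_0}$, which we discard. Write $\hat f=\alpha_0+\langle a,v\rangle+f_2$, where $f_2$ uses the features $\phi_2$ of degree at least two. The linear part contributes $\|a\|^2/2$ to the penalty in $J$, and $\|a\|^2\le2$. Since $|\langle\phi_2(x),\phi_2(x')\rangle|\le(x^Tx'/p)^2$,
$$
\mathbb E_x|f_2|\le\sqrt{2N/\lambda}\,\big\|\mathbb E_x[\operatorname{sign}(f_2)\phi_2]\big\|
\le\frac{\sqrt{2\lambda/N}}{g_1}\|\mathbb Evv^T\|_F\le C\sqrt\vartheta .
$$
Lemma 1 applies with $\rho^2=CM$. Hence, on its event $E$, the pair $(\alpha_0,a)$ minimizes
$$
J_1(\alpha_0,a)=\mathbb E\ell\big(y(\alpha_0+\langle a,v\rangle)\big)+\tfrac12\|a\|^2
$$
up to an error of expectation at most $C\sqrt\vartheta$.

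**The risk under $\Pi_0$.** Set $\alpha_0=0$ and $z_*=R$. Set $z_{u,P}=R$ for the true states and zero otherwise. All constraints are nonnegative, every leaf atom has margin $R$, and $\|a\|^2\le3\kappa R^2$. Thus $\inf J\le3\eta$. Lemma 1 gives the required bounds, because $1\{u\le0\}\le2\ell(u)$ and, for the logistic loss, $\psi^2\le\ell$.

**The risk under $\Pi_1$.** Fix any $z$. Let $V_j$, $h_j$ and $\gamma_j$ be the respective averages, over nodes $u$ at level $j$, of
$$
\sum_{c\text{ attached to }u}c(z)_-,\qquad\sum_Pz_{u,P},\qquad\sum_{P:\,s(P)=s_u}z_{u,P}.
$$
Put $V=\sum_jV_j$. Summing (3) over symbols and levels gives $h_j\le|z_*|+V$. Since the root symbols are nonzero, $\gamma_K\le V_K$.

Consider a state $P$ of a node $u'$ at level $j+1$. Distinct polynomials of degree at most three agree in at most three points. The fraction $\pi_P$ of children with $P(u)=s_u$ is therefore at most
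$$
\bar\pi_P=1\{s(P)=s_{u'}\}+3/r_j\le2 .
$$
For every real $w$, we have $w\pi_P\le w\bar\pi_P+2w_-$. Averaging (3) at the true symbols now gives
$$
\gamma_j\le\gamma_{j+1}+\frac3{r_j}h_{j+1}+V_j+2V_{j+1}.
$$
Since $\sum_j3/r_j\le6/r_0\le1$, we obtain a bound independent of the depth:
$$
\gamma_0\le4V+6|z_*|/r_0. \tag{4}
$$

The columns of $H$ are balanced and orthogonal. Hence the average margins on positive and negative leaf atoms are $\gamma_0+\alpha_0$ and $\gamma_0-\alpha_0$. By Jensen's inequality and (4), these atoms contribute to $J_1$ at least
$$
\tfrac{1-\eta}2\big[\ell(\alpha_0)+\ell(-\alpha_0)\big]-4V-6|z_*|/r_0 .
$$
For the constraint atoms, use $\ell(\alpha_0+w)\ge\ell(\alpha_0)+w_--1-2|\alpha_0|$. Their terms $w_-$ contribute exactly $4V$. Consequently,
$$
J_1(\alpha_0,a)\ge G(\alpha_0)+\tfrac12\|a\|^2-\frac{4+8|\alpha_0|+6|z_*|}{r_0},\qquad
G(u)=\tfrac{1+\eta}2\ell(u)+\tfrac{1-\eta}2\ell(-u).
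$$

For either loss, $G$ is convex, grows linearly at infinity, and has a unique minimizer $u_0>0$. Also $\inf J_1\le G(u_0)$, and the fitted value satisfies $|z_*|\le\sqrt{2/\kappa}$. Taking $r_0$ large and then $\vartheta$ small therefore makes the fitted $|\alpha_0-u_0|$ and $\|a\|$ arbitrarily small, with probability arbitrarily close to one.

The mean square of $\langle a,v\rangle$ over leaf atoms is at most $\|a\|^2/\kappa$. Thus $\hat f$ is arbitrarily close to the constant $u_0$, in mean over the leaf atoms. These atoms have mass $1-\eta$ and balanced labels. For small $\eta$, property 2 follows.

**Indistinguishability.** Use the Poisson sample of Lemma 2. Call a leaf *exposed* if one of its atoms is sampled, and call an internal node exposed if at least three of its children are. Leaves are exposed independently, with probability at most $8/(t\vartheta)$. Choose $t$ to make this at most $r_0^{-72}$. Since
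$$
(r_j^{24}r_j^{-72})^3=r_{j+1}^{-72},
$$
a node at level $j$ is exposed with probability at most $r_j^{-72}$. Some root is therefore exposed with probability at most $r_K^{-48}\le1/M$.

Condition on the sampled atoms, which are independent of the symbols. We claim that the law of the observed labels below an unexposed node does not depend on its symbol. This is clear for leaves. For an internal node, the unexposed children contribute fixed laws by induction. The exposed children use at most two evaluation points. The values there are jointly uniform whatever the symbol, because the constant and linear coefficients are uniform. This proves the claim and property 3. ∎

*Proof of Corollary 1.* Let $x^{(b)}$ be the input above, with $z_*1\{s=b\}$ in the root constraints. The atoms have the same indices, probabilities and labels for both values of $b$. By symmetry, $k_b$ succeeds under $\Pi_b$ and fails under $\Pi_{1-b}$. The TV bound is unchanged. ∎

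## Appendix B: Proof of Theorem 2

We approximate the classifier by a bounded number of CKRR steps. We then show that any computation of this kind can be approximated in mean from few labels.

**Reduction to iterated CKRR.** Let $\mu=\mathbb E\phi(x)$ and $\phi_i=\phi(x_i)$. Outside an event of vanishing probability, each label occurs at least $N/(2\Lambda)\ge2$ times in the training set. We work outside that event.

First, deleting one training point $i$ changes $\alpha$ by at most $2/\lambda$. The optimality conditions are
$$
\lambda\alpha=\sum_j\beta_j\phi_j,\qquad\sum_j\beta_j=0,\qquad\beta_j=y_j\psi(y_jf(x_j)),
$$
and $\beta_j$ decreases with $f(x_j)$. Writing $\Delta$ for the change, we get
$$
\lambda\|\Delta\alpha\|^2=\sum_j\Delta\beta_j\Delta f(x_j)\le|\Delta f(x_i)| .
$$
This proves the claim if $|\Delta\alpha_0|\le\|\Delta\alpha\|$. Otherwise all $\Delta f(x_j)$ have the same sign. Then $\sum_{j\ne i}|\Delta\beta_j|=|\Delta\beta_i|\le1$, which again proves it.

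Since $\lambda\|\hat\alpha\|^2\le2N$, this stability bound and Assumption 2 bound the mean square of $\langle\hat\alpha,\phi_i-\mu\rangle$ for every $i\le2N$. Write $\hat f=\hat b+\langle\hat\alpha,\phi-\mu\rangle$. Using $L(\hat f)\le N$ on the class opposite to the sign of $\hat b$ gives
$$
N|\hat b|/(2\Lambda)\le N+\sum_{i\le N}|\langle\hat\alpha,\phi_i-\mu\rangle| .
$$
Fix $\epsilon>0$. By Markov's inequality, there is $C_1=C_1(\epsilon,\lambda,\Lambda)$ such that, for large $N$ and with probability at least $1-\epsilon$,
$$
\sum_{i\le2N}\hat f(x_i)^2+\lambda\|\hat\alpha\|^2\le C_1N,\qquad
\sup_{\|w\|\le1}\sum_{i\le2N}|\langle w,\phi_i-\mu\rangle|\le C_1\sqrt N. \tag{5}
$$
For the second bound, symmetrization and contraction show that the supremum has mean at most $(2\sqrt\Lambda+C)\sqrt N$.

The objective $L$ is 1-smooth in the norm whose square is $\sum_{i\le2N}f(x_i)^2+\lambda\|\alpha\|^2$. Gradient descent in this norm, from zero with unit step, has evaluation vectors
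$$
f^{j+1}=S(f^j+v^j),\qquad v_i^j=1\{i\le N\}\,y_i\psi(y_if_i^j). \tag{6}
$$
Here $S=\frac1{2N}\mathbf1\mathbf1^T+K_c(K_c+\lambda I)^{-1}$ is the CKRR smoother, with $K_c$ the centered kernel matrix of all $2N$ inputs. It is known to the estimator, and $\|S\|\le1$.

After $T$ steps, the excess objective is at most the squared initial distance divided by $2T$ [20, Thm. 3.1]. On (5), it is thus at most $\delta N$, where $\delta=C_1/(2T)$. This excess equals $\frac\lambda2\|\Delta\alpha\|^2$ plus the sum of the Bregman divergences of the training losses, where $\Delta$ now denotes the difference from $\hat f$. Hence
$$
\frac1N\sum_{i\le2N}|\Delta f(x_i)-\Delta b|\le C_1\sqrt{2\delta/\lambda}.
$$
By Markov's inequality, some training point has $\hat f(x_i)^2\le4C_1$, Bregman divergence at most $4\delta$, and $|\Delta f(x_i)-\Delta b|\le4C_1\sqrt{2\delta/\lambda}$. Strict convexity of $\ell$ then forces $\Delta b\to0$ uniformly as $\delta\to0$. We can therefore choose $T$, independent of $N$, so that on (5),
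$$
\frac1N\sum_{i>N}|f_i^T-\hat f(x_i)|\le\epsilon. \tag{7}
$$

**Networks.** Give each index $i\in[m]$ a finite vector $\omega_i$ of binary marks, one of which is its label. A *network of depth zero* is a vector $v_i=h(\omega_i)$. A *network of depth $d$* is a vector
$$
v_i=h\big(\omega_i,(\Gamma_1v^1)_i,\dots,(\Gamma_sv^s)_i\big). \tag{8}
$$
Here the $v^a$ are networks of depth $d-1$, the $\Gamma_a$ are known matrices of norm at most one, and $h$ is bounded with bounded first and second derivatives in its real arguments. A shallower network also counts as one of depth $d$. The *scheme* of a network consists of its functions and their connections. Constants below depend on the scheme, but not on $m$, the matrices or the values of the marks.

**Lemma 3.** *Suppose some marks are independent Bernoulli variables and the others are fixed. There is $B$ such that, for every unit vector $w$ and $x>0$,*
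$$
\mathbb P\big(|w^T(v-\mathbb Ev)|>x\big)\le2e^{-x^2/(2B^2)}.
$$

*Proof.* Let $Dv$ be the matrix whose columns are the changes in $v$ caused by flipping a single mark. We show by induction that $\|Dv\|\le B$ at every configuration. This is clear at depth zero.

In (8), the matrices $U^a=\Gamma_aDv^a$ have bounded norm. By Taylor's formula, $Dv$ is the sum of three terms: the matrix $\sum_a\operatorname{diag}(\partial_ah)U^a$, a bounded block diagonal matrix accounting for flips at the output's own index, and a remainder with entries bounded by $C\sum_a(U^a_{ij})^2$. The remainder has bounded absolute row and column sums, and hence bounded norm.

Thus the squared changes of $w^Tv$ under single flips sum to at most $B^2$. For a function of independent binary variables, this condition implies the stated tail bound [19, Thm. 6.7]. ∎

A *random network with budget $\pi$* uses additional independent Bernoulli marks. Some of these are designated *selectors*, and their probabilities sum to at most $\pi$ at each index. Its $i$th output may depend on the labels only through $y_i$ and the labels of indices at which some selector equals one. Write $|v|_m=\|v\|/\sqrt m$.

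**Lemma 4.** *For every scheme of depth $d$ and all $\pi,\epsilon>0$, there is a random scheme of depth $d$ and budget $\pi$ whose output satisfies $|\mathbb E\tilde v-v|_m\le\epsilon$. This holds for all $m$, all matrices and all values of the original marks.*

*Proof.* At depth zero take $\tilde v=v$. Suppose the claim holds at depth $d-1$, and consider (8).

*Step 1: a preliminary estimate.* Approximate the $v^a$ by random networks $\tilde v^a$ with total budget $\pi/4$. With a new selector $\xi$ of probability $\pi/4$, put
$$
c^a=\frac4\pi\Gamma_a(\xi\odot\tilde v^a),\qquad\bar u^a=\mathbb Ec^a,\qquad X^a=\bar u^a-c^a,
$$
where $\odot$ is the entrywise product. The vectors $c^a$ use only selected labels. Since $h$ is Lipschitz, sufficiently accurate approximations give $|h(\omega,\bar u)-v|_m\le\epsilon/3$. Fix these approximations. By Lemma 3, all the $X_i^a$ are sub-Gaussian with a common constant.

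*Step 2: a polynomial correction.* Convolve $h$ in its real arguments with a narrow Schwartz kernel of integral one and compactly supported Fourier transform. We obtain $h_1$ with $\|h-h_1\|_\infty\le\epsilon/6$. Bernstein's inequality gives $\|\partial^\gamma h_1\|_\infty\le C\Omega^{|\gamma|}$ for some $\Omega$. Hence
$$
\mathbb E\Big|h_1(\omega_i,\bar u_i)-\sum_{|\gamma|\le D}\frac{\partial^\gamma h_1(\omega_i,c_i)}{\gamma!}X_i^\gamma\Big|
\le\frac{C\,\mathbb E(\Omega\|X_i\|_1)^{D+1}}{(D+1)!}. \tag{9}
$$
By sub-Gaussianity, the right side is at most $\epsilon/6$ for a large $D$, uniformly in $i$.

*Step 3: estimating the monomials.* Divide the remaining budget equally among all factors of all monomials in (9). Consider one monomial $X^{a_1}\cdots X^{a_j}$.

For its $l$th factor, apply the induction hypothesis to the network $\tilde v^{a_l}$ itself, treating its random marks as original marks. This is allowed because its depth is $d-1$. Then draw those marks afresh, without counting them as selectors. The resulting network has mean within any prescribed $\eta_l$ of $\mathbb E\tilde v^{a_l}$. As in Step 1, it yields a vector $\hat c^{\,l}$ that uses only selected labels and satisfies
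$$
\hat c^{\,l}=\bar u^{a_l}+\beta^l+\zeta^l,\qquad|\beta^l|_m\le\eta_l .
$$
Here $\beta^l$ is deterministic, and the coordinates of $\zeta^l$ are centered and uniformly sub-Gaussian. These vectors are independent of each other and of $c$.

Put $Y^l=R_l\tanh((\hat c^{\,l}-c^{a_l})/R_l)$ and $\bar Y^l=\mathbb E[Y^l\mid c]$. The map $x\mapsto R\tanh(x/R)$ is 1-Lipschitz and differs from $x$ by at most $|x|^3/R^2$. For large enough $R_l$, therefore,
$$
\big(\mathbb E|\bar Y_i^l-X_i^{a_l}|^2\big)^{1/2}\le|\beta_i^l|+\eta_l\quad\text{for every }i .
$$
Replace the factors one at a time. Bound the factors already replaced by $R_1,R_2,\dots$, and use Cauchy–Schwarz on the others. This gives
$$
\mathbb E\Big|\prod_l\bar Y_i^l-\prod_lX_i^{a_l}\Big|\le C\sum_lR_1\cdots R_{l-1}\big(|\beta_i^l|+\eta_l\big),
$$
where $C$ depends only on Steps 1 and 2. Choosing $\eta_1,R_1,\eta_2,R_2,\dots$ in this order makes the right side arbitrarily small in $|\cdot|_m$.

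Let $\tilde v$ be the Taylor polynomial in (9), with each monomial replaced by $\prod_lY^l$. Conditionally on $c$, this product has mean $\prod_l\bar Y^l$. The coefficients are bounded, so the added bias can be made at most $\epsilon/3$. Finally, $\tilde v$ has the form (8), depth $d$ and budget $\pi$. ∎

**The estimator.** By (6), $f^j=\sum_{l<j}S^{j-l}v^l$. Thus $v_i=1\{i>N\}\psi(y_if_i^T)^2$ is a network with $m=2N$, whose scheme depends only on $T$. Apply Lemma 4 with budget $1/(2t)$, take one more selector $\xi$ of probability $1/(2t)$, and set
$$
\widehat{\mathcal R}=\frac{2t}N\sum_i\xi_i\tilde v_i .
$$
The total budget is $1/t$, so the selectors can be coupled to lie within the revealed set.

Given the data, $\widehat{\mathcal R}$ has bias at most $2\epsilon$ for $N^{-1}\sum_iv_i$. Its variance is $O(1/N)$ by Lemma 3. The hold-out risk of $\hat f$ is within $N^{-1/2}$ of $\mathcal R_{\rm test}$ in mean. Since $\psi^2$ is 1-Lipschitz and bounded by one, (7) gives $\limsup_N\mathcal E(N,t)\le4\epsilon$. ∎

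## Appendix C: Proof of Theorem 3

We build a hierarchy of classification problems. Each level hides one bit exponentially better than the previous one, and reduces its effect on the risk by only a constant factor.

Let $r$ be a large power of four and $H$ the Sylvester–Hadamard matrix of order $r$. For $\sigma:[r]\to[r]$, define two arrays indexed by $[r]^2$:
$$
b_{xj}=H_{x,\sigma(j)},\qquad Z_{sl}=\frac1r\sum_{x,j}H_{xs}H_{lj}b_{xj}=\sum_{j:\,\sigma(j)=s}H_{lj}. \tag{10}
$$
Thus $Z=Wb$ for an orthogonal matrix $W$, and $Z$ has integer entries. Let $F(\sigma)$ be the fraction of these entries that are negative.

**Lemma 5.** *Let $D=\lfloor r^{1/4}/100\rfloor$. There are two laws of $\sigma$, with the same marginals on every $D$ arguments, such that $\mathbb E_+F-\mathbb E_-F\ge1/20$.*

*Proof.* For $s\in[r]$, let $\sigma_s$ be a uniform map $[r]\to[s]$ followed by a uniform injection $[s]\to[r]$. The probability of prescribed values at $D$ arguments, $j$ of these values being distinct, is $(s)_j/(s^D(r)_j)$, with falling factorials. This is a polynomial in $1/s$ of degree at most $D$.

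Let $f(s)=\mathbb EF(\sigma_s)$. Counting values with exactly one preimage gives $f(r)\ge(1-1/r)/(2e)\ge1/6$. Also $f(r/16)\le1/16$.

Suppose a polynomial $P$ of degree at most $D$ satisfies $|P(1/s)-f(s)|\le1/40$ for all $s\in[r]$. On $I=[1/r,1/\sqrt r]$, Markov's polynomial inequality gives $\|P'\|_\infty\le r\|P\|_\infty/2500$. The points $1/s$ in $I$ have spacing at most $1/r$, so $\|P\|_\infty\le2$ on $I$. Therefore
$$
|P(16/r)-P(1/r)|\le0.012<\tfrac16-\tfrac1{16}-\tfrac1{20},
$$
a contradiction.

By linear programming duality, some signed measure on $[r]$ of norm one annihilates these polynomials and integrates $f$ to at least $1/40$. Mix the laws of $\sigma_s$ according to twice its positive and negative parts. ∎

**Cells.** For a finite atomic measure $\nu$, let $a(\nu)$ minimize
$$
J_\nu(a)=\int\ell(\langle a,v\rangle)\,d\nu(v)+\tfrac12\|a\|^2 .
$$
Strong convexity gives
$$
\|a-a'\|\le\|\nabla J_\nu(a)-\nabla J_\nu(a')\|. \tag{11}
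$$
Put $\eta=1/160$, and fix $A\ge1$ with $\psi(-A)\ge1-\eta$ and $\psi(A\eta-1)\le\eta$. Let $\theta_0>0$ solve $\theta_0=\psi(A\theta_0)$, and put $\Delta=\min(2\theta_0,1/40)$.

A *cell* is a measure $\nu$ that is fixed except for the signs of some atoms of unit mass, called base atoms. It comes with two laws $Q_\pm$ of these signs, a coordinate vector $e$ and a number $m\ge1$. Its *output* is $\theta=\langle o,a(\nu)\rangle$, where $o=e/\sqrt{Am}$. We require
$$
|\theta|\le1,\qquad\Delta_*:=\mathbb E_+\theta-\mathbb E_-\theta\ge\Delta .
$$
Suppose each base sign is revealed independently with probability $\delta_0$. The *leakage* of the cell is the TV distance between the laws of this observation under $Q_\pm$.

The single atom $\pm\sqrt A\,e$, with $m=1$, is a cell with output $\pm\theta_0$ and leakage $\delta_0$.

**Lemma 6.** *There are absolute constants $q,L_*$ with the following property. If $L\ge L_*$, a cell of total mass $M$ and leakage at most $L^{-11}$ yields a cell of leakage at most $e^{-11L}$. Its parameters are $m'=r^2m$ and $M'=r^2(2qM+m)$, where $r$ is the power of four in $[L^5,4L^5)$.*

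*Proof.* Draw $\sigma$ from one of the laws in Lemma 5. For each of the $r^2$ bits $b_j$ in (10), take $q$ independent cells with law $Q_{b_j}$ and $q$ with law $Q_{-b_j}$, all on disjoint coordinates. Let $o_j$ be the sum of the output vectors of the first group, minus that of the second, divided by $q\Delta_*$. If $a^0$ is the fit of these cells alone, then, given $\sigma$, the variable $\langle o_j,a^0\rangle$ has mean $b_j$ and variance at most $2/(q\Delta_*^2)$.

With a new coordinate $e'$, add $r^2$ atoms, each of mass $m$:
$$
v_i=c_i+\sqrt{A/m'}\,e',\qquad c_i=3A\sum_jW_{ij}o_j .
$$
These atoms do not depend on $\sigma$. The $c_i$ are orthogonal, with $m\|c_i\|^2=\beta:=18A/(q\Delta_*^2)$.

Let $a$ be the new fit restricted to the old coordinates. By (11), $\|a-a^0\|^2\le r^2m\beta$, so $\sum_i\langle c_i,a-a^0\rangle^2\le r^2\beta^2$. The errors $\varepsilon_i=\langle c_i,a\rangle-3AZ_i$ therefore satisfy
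$$
\mathbb E\Big[r^{-2}\sum_i|\varepsilon_i|\ \Big|\ \sigma\Big]\le\beta+\sqrt{A\beta}\le\eta
$$
for a large absolute $q$. Stationarity in $e'$ shows that the new output solves
$$
\theta'=r^{-2}\sum_i\psi(A\theta'+3AZ_i+\varepsilon_i)\in(0,1).
$$
Consider a term with $|\varepsilon_i|\le1$. It is at least $1-\eta$ if $Z_i<0$. It is at most $\eta$ if $Z_i\ge0$ and $\theta'\ge\eta$. It follows that $|\theta'-F(\sigma)|\le\eta+r^{-2}\sum_i|\varepsilon_i|$. The new gap is thus at least $1/20-4\eta\ge\Delta$.

The observation from the $2q$ cells encoding a bit has two possible laws, within TV distance $2qL^{-11}$. It can therefore be generated by consulting that bit with this probability, and otherwise sampling from a common law. If at most $D$ bits are consulted, they involve at most $D$ values of $\sigma$, and the two hypotheses give the same law. For large $L_*$, the new leakage is thus at most
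$$
(2qr^2L^{-11})^{D+1}\le(32q/L)^{L^{5/4}/100}\le e^{-11L}.\qquad∎
$$

Every cell built this way satisfies
$$
\Big\|\int vv^Td\nu\Big\|\le(\sqrt A+1)^2,\qquad\|v\|^2\le A+1. \tag{12}
$$
To see this, split the matrix with rows $\sqrt{\nu\{v\}}\,v$ in two. The components along each atom's own output coordinate form columns with disjoint supports and squared norm $A$. The remaining rows $\sqrt m\,c_i$ are mutually orthogonal over the whole construction, and have norm at most one.

**Iteration.** It suffices to prove the theorem for the least $d\ge1$ with $N\le\exp^{(d)}(t)$. Then $d=O(\log\log N)$. Set
$$
L_0=N,\qquad L_i=\max(\log L_{i-1},L_*),\qquad\varrho=(2q+1)^{-d-1}.
$$
For large $t$, we have $L_{d+1}\le\max(\log t,L_*)\le t^{1/22}$.

Assume for now that $\delta_0\le t^{-1/2}$. Starting from the single atom, apply Lemma 6 with $L=L_{d+1},\dots,L_1$. The final cell has leakage at most $N^{-11}$. Its mass $M_*$ and parameter $m$ satisfy $m\ge\varrho M_*$, and both $M_*$ and $1/\varrho$ are $N^{o(1)}$.

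Let $G=\lfloor c_1\varrho^8N/M_*\rfloor$, where $c_1$ is a small constant chosen below. For large $N$, we have $G\ge\sqrt N$. For $b=\pm1$, take $G$ independent final cells with law $Q_b$ and $G$ with law $Q_{-b}$, on disjoint coordinates. Their total mass is $M_0=2GM_*$. Form $\bar o$ as we formed $o_j$, with $G$ in place of $q$. Their fit $a^0$ satisfies
$$
\mathbb E|\langle\bar o,a^0\rangle-b|\le C/\sqrt G,\qquad\|\bar o\|^2\le C/(\varrho M_0).
$$

**Making the risk depend on $b$.** Atoms added along $\bar o$ also change the risk on the cells. We cancel this effect by comparing two ways of adding them.

The functions $s\psi(s)$, $s\psi(-s)$ and $\psi(s)^2-\psi(-s)^2$ vanish at zero. Their behavior at $\pm\infty$ shows that they are linearly independent. Hence there are fixed, finitely supported probability measures $\chi_1,\chi_2$ that give equal integrals to the first two functions and different integrals to the third.

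For $j=1,2$, add atoms $s\bar o$ with measure $\kappa\chi_j(ds)$, where $\kappa=c_2\varrho^2M_0$. Also add mass $M_0$ at zero. Call the resulting measure $\nu_j$, its fit $a^j$, and its total mass $M\in[2M_0,3M_0]$.

Put $\theta_j=\langle\bar o,a^j\rangle$ and $p_j(\theta)=\int s\psi(s\theta)\,d\chi_j$. The gradient of the cells' objective at $a^j$ is $\kappa p_j(\theta_j)\bar o$. By (11),
$$
\mathbb E|\theta_j-b|\le\varepsilon:=C(c_2\varrho+G^{-1/2}).
$$
The $p_j$ are Lipschitz and $p_1(b)=p_2(b)$. Using (11) again gives $\mathbb E\|a^1-a^2\|\le C\kappa\|\bar o\|\varepsilon$.

Let $R_j(b)=\mathbb E\int\psi(\langle a^j,v\rangle)^2d\nu_j/M$. By (12) and Cauchy–Schwarz,
$$
R_1(b)-R_2(b)=\frac\kappa M\Big(\int\psi(sb)^2\,d(\chi_1-\chi_2)+O(\varepsilon/\sqrt\varrho)\Big).
$$
Subtract these identities for $b=\pm1$. For small $c_2$ and large $N$, some $j$ satisfies
$$
|R_j(1)-R_j(-1)|\ge c_3\varrho^2, \tag{13}
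$$
where $c_3>0$ does not depend on $c_1$. Fix this $j$.

**The data distribution.** Draw $v\sim\nu_j/M$ and an independent uniform sign $y$. Put
$$
\phi(x)=x/\sqrt p=y\sqrt{\lambda M/N}\,v .
$$
The input law does not depend on the base signs. For small $c_1$, the dimension is at most $p=N$ and $\|\phi\|\le1$. By (12) and $\kappa\|\bar o\|^2\le C$, Assumption 2 holds with $\Lambda$ depending only on $\lambda$.

By symmetry, the population minimizer has zero offset. Its weight vector is $\alpha^*=\sqrt{N/(\lambda M)}\,a^j$, and its mean risk is $R_j(b)$. Strong convexity and the atom at zero give
$$
J(f)-\inf J\ge\frac\lambda{2N}\|\alpha-\alpha^*\|^2+\frac13\log\cosh(\alpha_0/2).
$$
Lemma 1, with $\rho^2=CM$, and the covariance bound now imply
$$
|\mathbb E_b\mathcal R_{\rm test}-R_j(b)|\le C(M/N)^{1/4}+2e^{-cN}\le c_3\varrho^2/4
$$
for small $c_1$ and large $N$.

In the Poisson sample of Lemma 2, each base sign is revealed independently with probability
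$$
\delta_0\le\frac{4N}{tM}\le\frac{C}{c_1\varrho^8t}.
$$
This is at most $t^{-1/2}$ if the constant in the theorem is large enough, as assumed above. The pilots for $b=\pm1$ are therefore within TV distance $2GN^{-11}\le N^{-10}$.

Any estimator may be clipped to $[0,1]$. Its two means then differ by at most $N^{-10}$, while by (13) the two means of $\mathcal R_{\rm test}$ differ by at least $c_3\varrho^2/2$. Hence $\mathcal E(N,t)\ge c_3\varrho^2/8\ge C^{-d}$. ∎
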